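# On global and pointwise adaptation to all kernels of bounded $L_1$ norm

Claude

*Autonomous unpublished manuscript*

Let a continuous periodic function be observed in Gaussian white noise. Choosing the bandwidth of a kernel estimator from the data is known to cost nothing globally and a logarithmic factor at a point. We show that the price is the same when the whole kernel is chosen, among all trigonometric polynomials whose $L_1$ norm does not exceed a given number. No condition on shape, support or entropy is needed. At a point, and even in the uniform norm, the risk is bounded by a constant multiple of the best compromise between the squared uniform bias and the variance, the latter taken to be at least $1/n$ and multiplied by the logarithm of the degree. In $L_p$, $2\le p<\infty$, the degree enters only a polylogarithmic remainder, and for $p=2$ the leading constant is arbitrarily close to one. Consequently, nothing beyond Lepskii's logarithm is lost on the union of all convex, symmetric, translation-invariant classes that satisfy a given stability condition and a weak Hölder condition. The pointwise result rests on Freiman's theorem and is false for Walsh kernels.

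*Keywords:* Freiman's theorem; kernel selection; Lipschitz and analytic functions; oracle inequality; union of function classes

## 1. Introduction

When the order of a Lipschitz class is unknown, the global minimax rate can still be attained (Efromovich and Pinsker 1984). At a point, the sample size $n$ must be replaced by $n/\ln n$ (Lepskii 1990; Brown and Low 1996). Efromovich (1998) added the analytic classes to the Lipschitz scale and found that neither error deteriorates further. This raises the question of how many notions of smoothness can be united before a new penalty appears.

Existing general bounds depend on the size or the structure of the collection. For a union of $k$ convex classes, the bound of Cai and Low (2004) on the squared error carries a factor $\ln k$, which is sometimes unavoidable. Goldenshluger and Lepski (2008, 2009) select among kernels of bounded $L_1$ norm. Their penalty involves the supremum of the noise over the collection, which is evaluated under entropy assumptions.

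Juditsky and Nemirovski (2009) and Harchaoui *et al.* (2015) compete with all filters supported by a box. They lose a power of $\rho=\|K\|_2(\text{volume of the box})^{1/2}$. One always has $\|K\|_1\le\rho$, but $\rho$ can be a power of $n$ for simple positive kernels, such as the comb suited to a hidden period. For the $L_2$ error, monotone filters can be mimicked with constant one (Cavalier and Tsybakov 2001), and all filters with the loss of a logarithmic factor (Donoho and Johnstone 1994).

This paper has two aims. The first is to remove the restrictions on the collection of kernels, keeping only a bound on the $L_1$ norm. We show that Lepskii's logarithm is then the entire pointwise price and that there is no global price, apart from a small remainder. The second is to deduce that the phenomenon found by Efromovich holds for the union of all stable translation-invariant classes within a large Hölder ball.

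The pointwise result is unexpected, because the kernels of degree $L$ form a set of dimension proportional to $L^d$, while the penalty is the one for polynomially many candidates. The explanation is arithmetical. A bound on $\|K\|_1$ forces almost all the large Fourier coefficients of $K$ onto a few generalized arithmetic progressions, and there are few such progressions. In the Walsh system, where the frequencies have many subgroups, a second logarithm must be paid.

The limitations are as follows. The bound on the $L_1$ norm is given, the estimator depends on the loss, and the pointwise bound uses the uniform bias. The constants are large, and we make no claim of computational feasibility.

Section 2 describes the model and the estimators. Section 3 contains the oracle inequalities and the lower bound, and Section 4 treats unions of classes. The proofs, with the sources of their ingredients, are in the Appendix.

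## 2. Statistical framework and notation

On the torus $\mathbb T^d=[0,1)^d$ we observe
$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad n\ge2,\tag{2.1}$$
where $f$ is real and continuous and $W$ is standard Gaussian white noise. Put $e_j(t)=\exp(2\pi i\langle j,t\rangle)$, $\xi_j=\int\bar e_j\,dW$ and $\Gamma_L=\{-L,\dots,L\}^d$.

A *kernel* is a real trigonometric polynomial $K=\sum_j\lambda_je_j$. Its *degree* $L(K)$ is the least $L\ge2$ such that $\lambda_j=0$ outside $\Gamma_L$. The linear estimator $K*dY$ has variance $\|K\|_2^2/n$ at every point, and its risk is
$$R_p(K,f)=\mathrm E_f\|K*dY-f\|_p^2 .$$
For $M\ge1$, let $\mathcal K_M$ be the set of **all** kernels with $\|K\|_1\le M$. We write $K^{*m}$ for the $m$-fold convolution of $K$ with itself. The product de la Vallée Poussin kernel $V_J$ reproduces polynomials of degree $J$, has degree at most $2J$ and coefficients in $[0,1]$, and belongs to $\mathcal K_{3^d}$.

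The adaptive estimator applies the selection rule of Goldenshluger and Lepski (2011) to convolution powers. Fix $M\ge1$ and $2\le p\le\infty$, and set
$$\sigma_\infty(K)=(1+\|K\|_2)\{\ln L(K)\}^{1/2},\qquad \sigma_p(K)=\|K\|_2+\{\ln L(K)\}^p\quad(p<\infty).$$
Let the integer $m=m(p)$ and the constant $C_0=C_0(p,d)$ be those of Lemma A.5. Define
$$\hat f_K=K^{*m}*dY,\qquad \operatorname{pen}(K)=2C_0M^{2m}\sigma_p(K)n^{-1/2},$$
$$\hat\Delta(K)=\sup_{K'}\big(\|K^{*m}*\hat f_{K'}-\hat f_{K'}\|_p-\operatorname{pen}(K')\big)_+ .\tag{2.2}$$
Here $K$ and $K'$ run through the members of $\mathcal K_M$ with rational sine and cosine coefficients, enumerated in a fixed order. Let $\hat K$ be the first of them at which $\hat\Delta+\operatorname{pen}$ is within $n^{-1/2}$ of its infimum. The estimator is $\hat f_{n,p}=\hat f_{\hat K}$.

The letter $C$ denotes positive constants which, unless stated otherwise, depend at most on $d$ and $p$. We write $|A|$ for the cardinality of a finite set and for the measure of a subset of $\mathbb T^d$.

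## 3. Adaptation to all kernels

Our main result bounds the uniform error, and hence the error at every point.

**Theorem 3.1.** *With the absolute constant $m=m(\infty)$, for every $M\ge1$ and every continuous $f$,*
$$\mathrm E_f\|\hat f_{n,\infty}-f\|_\infty^2\le CM^{4m}\inf_{K\in\mathcal K_M}\Big\{\|f-K*f\|_\infty^2+\frac{(1+\|K\|_2^2)\ln L(K)}{n}\Big\}.\tag{3.1}$$

For $d=1$ and $M=3$, the kernels $V_J$ give the rate $(\ln n/n)^{2\alpha/(2\alpha+1)}$ on every Lipschitz class of order $\alpha>0$. By Lepskii (1990), the logarithm in (3.1) cannot be reduced even for these kernels and the pointwise loss.

A power of $M$ is also necessary. A sum of $s$ cosines with frequencies at most $L$ is reproduced by a kernel with $\|K\|_1\le\|K\|_2=(2s)^{1/2}$. The minimax squared error for its value at zero has order $s^2\ln(1+L/s^2)/n$ (Collier *et al.* 2017). Taking $s$ of order $M^2$ and $L\ge s^3$ shows that the factor in (3.1) must grow at least as $M^2$. We do not determine the best exponent.

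For global errors the logarithmic factor disappears.

**Theorem 3.2.** *Let $M\ge1$ and let $f$ be continuous.*

(i) *For $2\le p<\infty$ and $m=m(p)$,*
$$\mathrm E_f\|\hat f_{n,p}-f\|_p^2\le CM^{4m}\inf_{K\in\mathcal K_M}\Big\{R_p(K,f)+\frac{\ln^{2p}L(K)}n\Big\}.\tag{3.2}$$

(ii) *For $0<\epsilon\le1$ there is an estimator $\check f_n$, depending on $M$ and $\epsilon$ but not on $f$, such that*
$$\mathrm E_f\|\check f_n-f\|_2^2\le\inf_{K\in\mathcal K_M}\Big\{(1+\epsilon)R_2(K,f)+\frac{CM^3\ln^2L(K)}{\epsilon^8n}\Big\}.\tag{3.3}$$

For example, let $d=1$ and $M=1/\epsilon=(\ln\ln n)^2$ with $n$ large. Then $\mathcal K_M$ contains the Dirichlet kernels of degree $O(\ln n)$, and for them the remainder in (3.3) is $o(\ln n/n)$. Thus $\check f_n$ is globally efficient on all the analytic classes of Efromovich (1998).

The next theorem shows that (3.1) depends on the group of shifts. Consider (2.1) on $[0,1)$ with convolution defined through dyadic addition. A *Walsh kernel of order $N=2^k$* is a linear combination of the Walsh functions $w_j$, $j\in\mathbb F_2^k$.

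**Theorem 3.3.** *Let $N=2^{4r}$ with an integer $r\ge1$. Let $F$ be the set of functions such that $K*f=f$ for some nonnegative Walsh kernel of order $N$ with $\|K\|_1=1$ and $\|K\|_2^2=N^{1/4}$. There is an absolute constant $c>0$ such that every estimator $\hat T$ satisfies*
$$\sup_{f\in F}\mathrm E_f\{\hat T-f(0)\}^2\ge c\,\frac{N^{1/4}\ln^2N}{n}.\tag{3.4}$$

## 4. Union of all stable classes

We now pass from kernels to classes. To keep the degree polynomial in $n$, fix $a\ge1$ and let
$$H_n(a)=\{f:\ |f(t)-f(t')|\le n^a|t-t'|^{1/a}\ \text{for all }t,t'\}.$$
The number $a$ affects the constants, but the estimator does not use it.

Let $F$ be a convex, symmetric, translation-invariant set of continuous functions. Put
$$r_n(F)=\sup\{|f(0)|:\ f\in F,\ \|f\|_2^2\le \ln n/n\}.$$
This is the modulus of continuity of Donoho and Liu (1991), which gives the pointwise minimax rate for the sample size $n/\ln n$.

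Let $\mathbb B$ be the unit ball of $C(\mathbb T^d)$. We call $F$ *$S$-stable* if $0<r_n(F)<\infty$ and
$$r_n\big(F+r_n(F)\,\mathbb B\big)\le S\,r_n(F).\tag{4.1}$$
In words, a uniform error in the model, of the size of the attainable accuracy, changes that accuracy by at most the factor $S$.

**Theorem 4.1.** *Let $S\ge1$ and $M=3^d(S+1)$. Simultaneously for all convex, symmetric, translation-invariant, $S$-stable classes $F\subset H_n(a)$,*
$$\sup_{f\in F}\mathrm E_f\|\hat f_{n,\infty}-f\|_\infty^2\le C(S,a,d)\{r_n^2(F)+\ln n/n\}.\tag{4.2}$$
*Conversely, let $0<\varrho\le1$ and $n\ge n_0(\varrho)$. If an estimator $\hat T$ has squared error at most $n^{-\varrho}r_n^2(F)$ at $f=0$, then*
$$\sup_{f\in F}\mathrm E_f\{\hat T-f(0)\}^2\ge\varrho\,r_n^2(F)/32 .\tag{4.3}$$

The converse is the bound of Brown and Low (1996). It says that $r_n^2(F)$ must already be paid when $F$ is united with one class whose rate is faster by a power of $n$. By (4.2), all the other $S$-stable classes can then be added at the cost of a constant.

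A concrete consequence is adaptation to a window of arbitrary shape. Write $\nabla_tf=f-f(\cdot-t)$, and for a measurable $E\subset\mathbb T^d$ put
$$\Omega_q(f,E)=\sup_{t_1,\dots,t_q\in E}\|\nabla_{t_1}\cdots\nabla_{t_q}f\|_\infty .$$

**Corollary 4.2.** *Let $q\ge1$ be an integer and $M=3^d2^q$. For every $f\in H_n(a)$,*
$$\mathrm E_f\|\hat f_{n,\infty}-f\|_\infty^2\le C(q,a,d)\inf_{E:\,|E|>0}\Big\{\Omega_q^2(f,E)+\frac{\ln n}{n|E|}\Big\}.\tag{4.4}$$

With $E$ restricted to cubes, this is the classical bound for bandwidth selection. In (4.4) the window may be a ball of any unknown translation-invariant metric.

For instance, let $f(t)=g(At)$, where $g$ is Lipschitz of order $\alpha\le q$ on $\mathbb T^k$ and $A$ is an integer $k\times d$ matrix with entries bounded by a power of $n$. The set of $t$ for which $At$ is within $h$ of $\mathbb Z^k$ in the maximum norm has measure at least $h^k$, by the pigeonhole principle. Hence (4.4) gives the rate $(\ln n/n)^{2\alpha/(2\alpha+k)}$ without knowledge of $\alpha$, $k$ or $A$. This covers hidden periods, multiply periodic signals and periodic multi-index models. Lower bounds for an unknown orientation are studied by Serdyukova (2026).

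Finally, the analytic classes can be kept at their own pointwise rate. For $d=1$, let $A_\gamma$ consist of the functions whose Fourier coefficients at frequency $j$ are bounded by a fixed multiple of $e^{-\gamma|j|}$. Efromovich (1998, Theorem 3.2) gives an estimator $T^*$ of $f(0)$, not depending on $\gamma$, whose maximal squared error on each $A_\gamma$ is $O(\ln n/n)$.

**Corollary 4.3.** *Let $d=1$ and $M\ge3$. Let $\tilde T$ be the point of the interval $\hat f_{n,\infty}(0)\pm n^{-1/2}\ln n$ nearest to $T^*$. Its maximal squared error on each $A_\gamma$ is $O(\ln n/n)$, and for every continuous $f$,*
$$\mathrm E_f\{\tilde T-f(0)\}^2\le2\,\mathrm E_f\|\hat f_{n,\infty}-f\|_\infty^2+2n^{-1}\ln^2n .$$

## Appendix

For $s\ge1$ and $L\ge2$, let $\mathcal K(s,L)$ be the set of kernels with $\|K\|_1\le1$, $\|K\|_2^2\le s$ and $L(K)\le L$. The coefficients of $K$ are always denoted by $\lambda_j$.

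The first lemma is Maurey's empirical method (Pisier 1981), which Rudelson and Vershynin (2008) used in a similar Fourier setting.

**Lemma A.1.** *Let $0<\eta\le1/2$ and let $k\ge1$ be an integer. There is a set $\mathcal U$ of sequences $(u_j)_{j\in\Gamma_L}$, with $u_{-j}=\bar u_j$ and $\ln|\mathcal U|\le Ck\ln(L/\eta)$, having the following property. For every kernel with $\|K\|_1\le1$ and $L(K)\le L$, and every $U\subset\Gamma_L$, some $u\in\mathcal U$ satisfies*
$$|\{j\in U:\ |u_j-\lambda_j|>\eta\}|\le4|U|e^{-k\eta^2/16}.$$
*In particular, the sequences $\lambda$ have an $\eta$-net in the maximum norm of log-cardinality at most $C\eta^{-3}\ln^2L$.*

**Proof.** With probability $\|K\|_1$, draw $t$ from the density $|K|/\|K\|_1$ and set $\varsigma=\operatorname{sign}K(t)$. Otherwise set $\varsigma=0$ and $t=0$. Then $\mathrm E\,\varsigma\bar e_j(t)=\lambda_j$.

Round $t$ to a grid of mesh at most $\eta/(4\pi dL)$. This changes $\bar e_j(t)$ by at most $\eta/2$. Let $u_j$ be the average of $k$ independent rounded copies of $\varsigma\bar e_j(t)$, and let $\mathcal U$ be the set of all sequences that can arise in this way.

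Hoeffding's inequality for the real and imaginary parts gives $\mathrm P(|u_j-\lambda_j|>\eta)\le4e^{-k\eta^2/16}$. Summing over $j\in U$ proves the first claim. For the second, take $U=\Gamma_L$ and $k=\lceil16\eta^{-2}\ln(8|\Gamma_L|)\rceil$. □

This net has one logarithm too many for Theorem 3.1. We remove it by first locating the large coefficients.

A *progression of rank $r$* in $\mathbb Z^d$ is a set $\{x_0+l_1x_1+\dots+l_rx_r:\ 0\le l_i<L_i\}$. The *energy* $\mathcal E(B)$ of a finite set $B$ is the number of solutions of $j_1-j_2=j_3-j_4$ in $B$. We use the following known result.

**Proposition (Balog–Szemerédi–Gowers and Freiman).** *There is an absolute constant $c_0\ge1$ with the following property. If $B\subset\mathbb Z^d$ is finite and nonempty, $\kappa\ge2$ and $\mathcal E(B)\ge|B|^3/\kappa$, then some progression $P$ of rank at most $\kappa^{c_0}$ satisfies*
$$|P|\le\exp(\kappa^{c_0})|B|,\qquad |B\cap P|\ge\kappa^{-c_0}|B| .$$

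Indeed, by the Balog–Szemerédi–Gowers theorem, $B$ has a subset $B'$ with $|B'|\ge\kappa^{-O(1)}|B|$ and $|B'+B'|\le\kappa^{O(1)}|B'|$ (Gowers 1998; Tao and Vu 2006, Section 2.5). By Green and Ruzsa (2007, Theorem 1.1), $B'$ lies in the sum of a finite subgroup and a progression of rank $\kappa^{O(1)}$, of total size at most $\exp(\kappa^{O(1)})|B'|$. For $\mathbb Z$, such bounds are due to Chang (2002). In $\mathbb Z^d$ the finite subgroup is trivial, and this is the step that fails in the Walsh system.

A direct application would give too large a power of $1/\delta$ in the next lemma. We reduce the power by iterating difference sets, a device of Bourgain (see Tao and Vu 2006, Sections 2.6 and 4.6).

**Lemma A.2.** *There is an absolute constant $c_1$ with the following property. Let $K\in\mathcal K(s,L)$, $0<\eta,\delta\le1/2$ and $R=c_1\eta^{-c_1}\delta^{-1/8}$. If $A\subset\{j:|\lambda_j|\ge\eta\}$ and $|A|\ge\delta s$, then some progression $P$ of rank at most $R$ satisfies $|P|\le e^Rs$ and $|A\cap P|\ge|A|/R$.*

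**Proof.** Let $\nu_j$, $j\in\mathbb Z^d$, be the Fourier coefficients of $|K|$. Then $|\nu_j|\le1$ and $\sum|\nu_j|^2\le s$.

*One step.* Let $g$ be $K$ or $|K|$. Let $B$ be a nonempty set on which the coefficients of $g$ have modulus at least $\tau$, and put $\tau'=\tau^2/2$. For suitable unimodular $z_j$, the Cauchy–Schwarz inequality gives
$$\tau^2|B|^2\le\Big|\int g\sum_{j\in B}z_j\bar e_j\Big|^2\le\int|K|\,\Big|\sum_{j\in B}z_j\bar e_j\Big|^2\le\sum_{j,j'\in B}|\nu_{j-j'}| .$$
Hence at least $\tau'|B|^2$ pairs have their difference in $\Sigma=\{x:|\nu_x|\ge\tau'\}$. Also $|\Sigma|\le s/\tau'^2$.

Let $r(x)\le|B|$ be the number of pairs with difference $x$. The points of $\Sigma$ with $r(x)<\tau'^3|B|^2/(2s)$ account for at most $\tau'|B|^2/2$ pairs. The other points of $\Sigma$ fall into at most
$$Q=1+\log_2\{2s/(\tau'^3|B|)\}$$
dyadic classes according to $r(x)$. One of these classes, $B'$, therefore satisfies, for some $\rho\le|B|$,
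$$r\ge\rho\ \text{ on }B',\qquad \rho|B'|\ge\beta|B|^2,\qquad \beta=\tau'/(4Q).$$
It follows that
$$|B'|\ge\beta|B|,\qquad \mathcal E(B)\ge\rho^2|B'|\ge\beta^2|B|^4/|B'| .\tag{A.1}$$
Moreover, for any set $P$, at least $\rho|B'\cap P|$ pairs have $j-j'\in P$. Fixing the best $j'$ gives
$$\frac{|B\cap(j'+P)|}{|B|}\ge\beta\,\frac{|B'\cap P|}{|B'|}.\tag{A.2}$$

*Iteration.* Start from $B_0=A$ and $\tau_0=\eta$, and perform $q=\lceil16c_0\rceil$ steps. This produces sets $B_i$ and numbers $\tau_i,\beta_i$. Put $y=\eta^{-1}\ln(e/\delta)\ge2$. Since $q$ is absolute, induction using (A.1) gives, with an absolute $C$,
$$\tau_i\ge y^{-C},\qquad\beta_i\ge y^{-C},\qquad y^{-C}\delta s\le|B_i|\le y^Cs .$$
Thus $|B_q|/|B_0|\le y^C/\delta$, and some $i<q$ has $|B_{i+1}|\le y^C\delta^{-1/q}|B_i|$.

By (A.1), the Proposition applies to this $B_i$ with $\kappa=y^{3C}\delta^{-1/q}$. Using (A.2) $i$ times, we find a translate of the resulting progression that contains a fraction at least $y^{-Cq}\kappa^{-c_0}$ of $A$. Its rank is at most $\kappa^{c_0}$ and its size is at most $\exp(\kappa^{c_0})y^Cs$.

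Finally, $\delta^{-c_0/q}\le\delta^{-1/16}$, and any fixed power of $\ln(e/\delta)$ is $O(\delta^{-1/16})$. The claim follows for a large enough $c_1$. □

**Lemma A.3.** *There is an absolute constant $b$ with the following property. For $0<\eta,\delta\le1/2$ there is a set $\mathcal V$ of sequences on $\Gamma_L$ such that*
$$\ln|\mathcal V|\le C\eta^{-b}\delta^{-1/2}\ln L,$$
*and for every $K\in\mathcal K(s,L)$ some $v\in\mathcal V$ satisfies $|v_j-\lambda_j|\le\eta$ for all but at most $2\delta s$ indices $j\in\Gamma_L$.*

**Proof.** The set $\{j:|\lambda_j|\ge\eta\}$ has at most $s/\eta^2$ elements. Apply Lemma A.2 repeatedly to its uncovered part until fewer than $\delta s$ elements remain. After enlarging $c_1$ if necessary, this takes at most $1+R\ln\{1/(\eta^2\delta)\}\le R^2$ steps.

Let $U$ consist of the $j\in\Gamma_L$ that are congruent modulo $2L+1$ to a point of one of the progressions used. Then $|U|\le R^2e^Rs\le e^{2R}s$.

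Modulo $2L+1$, a progression of rank at most $R$ is determined by at most $R+1$ residue vectors and at most $R$ lengths, each not exceeding $2L+1$. Hence $U$ belongs to a family, not depending on $K$, of log-cardinality at most $CR^3\ln L$.

Apply Lemma A.1 with $k=\lceil16\eta^{-2}\{2R+\ln(4/\delta)\}\rceil$. It gives a sequence $u$ with at most $\delta s$ exceptional indices in $U$. The sequence $v=u1_U$ has at most $\delta s$ further exceptional indices outside $U$. The logarithm of the number of possible $v$ is at most $CR^3\ln L+Ck\ln(L/\eta)$, which has the required form. □

The next lemma is the main step. It says that the noise of all the estimators $\hat f_K$ together obeys the usual uniform bound for a single kernel.

The same inverse theorems were applied to functions of small $L_1$ norm by Green and Sanders (2008). A related contrast between cyclic and dyadic groups, for random Cayley graphs, is due to Green (2005). Convolving a filter with itself to regularize it appears in Juditsky and Nemirovski (2009).

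**Lemma A.4.** *Let $m$ be the least odd integer exceeding $2+b/2$, and let $X(s,L)=\sup_{K\in\mathcal K(s,L)}\|K^{*m}*dW\|_\infty$. Then*
$$\mathrm EX(s,L)\le C(s\ln L)^{1/2}.$$

**Proof.** For a sequence $x$ on $\Gamma_L$ put $Z(x)=\operatorname{Re}\sum_jx_j\xi_j$. This is a centred Gaussian variable of variance at most $\sum|x_j|^2$. The set $\mathcal K(s,L)$ is closed under the maps $K\mapsto\pm K(\cdot+t/m)$, and $m$ is odd. Therefore $X(s,L)=\sup_KZ(\lambda^m)$, the power being taken coordinatewise.

*Splitting by size.* Let $\chi(y)=\min\{1,(y-1)_+\}$ and
$$\phi_i(z)=z^m\{\chi(2^i|z|)-\chi(2^{i-1}|z|)\},\qquad i\ge1 .$$
Then $z^m=\sum_i\phi_i(z)$ for $|z|\le1$. Fix $i$ and write $\tau=2^{-i}$. The function $\phi_i$ vanishes unless $\tau<|z|<4\tau$. Its maximum modulus and its Lipschitz constant are both at most $C\tau^{m-1}$.

*Splitting the frequencies.* Put
$$\tau_l=\tau\,\frac{l+1}{l+2},\qquad S_l=\{j:|\lambda_j|>\tau_l\}\qquad(l\ge0).$$
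For $l\ge1$ let $\eta_l=(\tau_l-\tau_{l-1})/2$, and let $v^{(l)}$ be given by Lemma A.3 with $\eta=\eta_l$ and $\delta=2^{-l}$. Define
$$G_l=\{j:|v^{(l)}_j|>\tau_{l-1}+\eta_l\},\qquad D_l=G_l\setminus(G_1\cup\dots\cup G_{l-1}).$$
Apart from at most $2^{1-l}s$ indices, $S_l\subset G_l\subset S_{l-1}$. Hence $|D_1|\le4s\tau^{-2}+s$, and for $l\ge2$,
$$|D_l|\le|G_l\setminus S_{l-1}|+|S_{l-1}\setminus G_{l-1}|\le6\cdot2^{-l}s .$$
For large $l$ there are no exceptional indices, so the disjoint sets $D_l$ cover $\{j:|\lambda_j|>\tau\}$. Consequently
$$\phi_i(\lambda)=\sum_{l\ge1}\phi_i(\lambda)1_{D_l}.\tag{A.3}$$

Let $\mathcal D_l$ be the family of the sets $D_l$ obtained as $K$ varies. Since $D_l$ is determined by $v^{(1)},\dots,v^{(l)}$,
$$\max_{D\in\mathcal D_l}|D|\le10\,\tau^{-2}2^{-l}s,\qquad\ln|\mathcal D_l|\le C\tau^{-b}l^{2b}2^{l/2}\ln L .\tag{A.4}$$

*One fixed set.* For $D\subset\Gamma_L$ let $X_D=\sup_KZ(\phi_i(\lambda)1_D)$, the supremum being over all of $\mathcal K(s,L)$. Let $\xi_j'$ be independent complex variables whose real and imaginary parts are independent standard normal. The Sudakov–Fernique inequality and the bound $\|K\|_1\le1$ give
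$$\mathrm EX_D\le C\tau^{m-1}\mathrm E\sup_K\operatorname{Re}\sum_{j\in D}\lambda_j\xi_j'\le C\tau^{m-1}\mathrm E\Big\|\operatorname{Re}\sum_{j\in D}\xi_j'\bar e_j\Big\|_\infty\le C\tau^{m-1}(|D|\ln L)^{1/2}.$$
The last step holds because, by Bernstein's inequality, the uniform norm of a polynomial of degree $L$ is at most twice its maximum modulus on a grid of $(CL)^d$ points.

*Summation.* By Gaussian concentration, $X_D-\mathrm EX_D$ is sub-Gaussian with variance parameter $C\tau^{2m-2}|D|$. With (A.4) this yields
$$\mathrm E\max_{D\in\mathcal D_l}X_D\le C\tau^{m-1}(\tau^{-2}2^{-l}s)^{1/2}(\ln L+\ln|\mathcal D_l|)^{1/2}\le C\tau^{m-2-b/2}\,l^b2^{-l/4}(s\ln L)^{1/2}.$$
The right-hand side is summable over $l\ge1$ and over $\tau=2^{-i}$, $i\ge1$. In view of (A.3), the lemma is proved. □

**Lemma A.5.** *Let $m(\infty)$ be as in Lemma A.4, and let $m(p)=\lceil4p\rceil$ for $2\le p<\infty$. There is $C_0=C_0(p,d)$ such that*
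$$\zeta=\sup_{K\in\mathcal K_1}\big(\|K^{*m}*dW\|_p-C_0\sigma_p(K)\big)_+$$
*satisfies $\mathrm E\zeta^2\le C$.*

**Proof.** Let $p=\infty$. Every $K\in\mathcal K_1$ belongs to $\mathcal K(s,L)$ with $L=L(K)$ and an integer $s\le|\Gamma_L|$ such that $s^{1/2}\le1+\|K\|_2$. The variable $X(s,L)$ is a supremum of Gaussian variables of variance at most $s$. Lemma A.4 and concentration give
$$\mathrm E\zeta^2\le\sum_{L\ge2}\ \sum_{s=1}^{|\Gamma_L|}2s\,L^{-(C_0-C)^2/2},$$
which is finite for large $C_0$.

Now let $p<\infty$, $K\in\mathcal K_1$ and $L=L(K)$. For $i\ge1$, let $u^{(i)}$ be a point of the net of Lemma A.1 within $2^{-i}$ of $\lambda$. Put
$$G_i=\{j:|u_j^{(i)}|>2^{1-i}\},\qquad D_i=G_i\setminus(G_1\cup\dots\cup G_{i-1}).$$
The sets $D_i$ are symmetric and partition $\{j:\lambda_j\ne0\}$. We have $|D_i|\le4^i\|K\|_2^2$, and $|\lambda_j|\le\min(1,6\cdot2^{-i})$ on $D_i$. Moreover, $D_i$ belongs to a family $\mathcal D_{i,L}$, not depending on $K$, with $\ln|\mathcal D_{i,L}|\le C8^i\ln^2L$.

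Write $W_D=\sum_{j\in D}\xi_je_j$. By Parseval's identity and Young's inequality,
$$\|K^{*m}*W_{D_i}\|_2\le\min(1,6\cdot2^{-i})^m\|W_{D_i}\|_{2p},\qquad\|K^{*m}*W_{D_i}\|_{2p}\le\|W_{D_i}\|_{2p}.$$
Interpolating with weight $1/(p-1)$ on the first bound gives
$$\|K^{*m}*dW\|_p\le C\sum_{i\ge1}16^{-i}\|W_{D_i}\|_{2p}.\tag{A.5}$$

We have $\mathrm E\|W_D\|_{2p}\le C|D|^{1/2}$. Also $\|g\|_{2p}\le|D|^{(1-1/p)/2}\|g\|_2$ for polynomials $g$ with frequencies in $D$. Concentration and a union bound over all $L$, $i$ and $D\in\mathcal D_{i,L}$ therefore give a variable $\zeta_0\ge0$, with $\mathrm P(\zeta_0>x)\le Ce^{-x^2/2}$, such that for all these sets
$$\|W_D\|_{2p}\le C|D|^{1/2}+|D|^{(1-1/p)/2}(C4^i\ln L+\zeta_0).$$
Substituting in (A.5),
$$\|K^{*m}*dW\|_p\le C\|K\|_2+C\|K\|_2^{1-1/p}(\ln L+\zeta_0)\le C(\|K\|_2+\ln^pL+\zeta_0^p).$$
Thus $\zeta\le C\zeta_0^p$ for large $C_0$. □

**Proof of Theorems 3.1 and 3.2(i).** Lemma A.5 applied to $K/M$ shows that, for all $K\in\mathcal K_M$,
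$$\|K^{*m}*dW\|_p\le M^m\{C_0\sigma_p(K)+\zeta\}.$$
Put $\Delta(K)=\|K^{*m}*f-f\|_p$. Telescoping gives $\Delta(K)\le mM^{m-1}\|K*f-f\|_p$. Separating signal and noise in (2.2), and using $\|K^{*m}\|_1\le M^m$ for both kernels, we obtain
$$\hat\Delta(K)\le M^m\Delta(K)+2M^{2m}\zeta n^{-1/2}.$$

Let $K$ have rational coefficients. Since $K^{*m}*\hat f_{\hat K}=\hat K^{*m}*\hat f_K$, the definitions of $\hat\Delta$ and $\hat K$ give
$$\|\hat f_{\hat K}-\hat f_K\|_p\le\hat\Delta(K)+\operatorname{pen}(\hat K)+\hat\Delta(\hat K)+\operatorname{pen}(K)\le2\{\hat\Delta(K)+\operatorname{pen}(K)\}+n^{-1/2}.$$
Adding the bias and the noise of $\hat f_K$, we arrive at
$$\|\hat f_{n,p}-f\|_p\le CM^{2m}\big[\|f-K*f\|_p+\{\sigma_p(K)+\zeta\}n^{-1/2}\big].\tag{A.6}$$
Every $K\in\mathcal K_M$ is a limit of rational members of $\mathcal K_M$ of no larger degree, so (A.6) holds on all of $\mathcal K_M$.

Squaring and taking expectations proves (3.1). It also proves (3.2), because $R_p(K,f)\ge\max\{\|f-K*f\|_p^2,\|K\|_2^2/n\}$ for $p\ge2$. □

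**Proof of Theorem 3.2(ii).** It suffices to obtain the leading factor $1+C\epsilon$ for $\epsilon\le1/4$.

For each $L$, Lemma A.1 gives an $\epsilon^2$-net for the coefficients of the kernels in $\mathcal K_M$ of degree at most $L$. Its log-cardinality is at most $CM^3\epsilon^{-6}\ln^2L$. In each member $u$ of the net, replace $u_j$ by $1$ if $|1-u_j|\le\epsilon$, and by $0$ if $|u_j|\le\epsilon$. Call the resulting set $\mathcal U_L$.

Checking the three cases shows that each such kernel has a $u\in\mathcal U_L$ with
$$|u_j|\le\frac{|\lambda_j|}{1-2\epsilon},\qquad|1-u_j|\le\frac{|1-\lambda_j|}{1-2\epsilon}\qquad\text{for all }j.\tag{A.7}$$

The rest is sample splitting and penalized selection, as in Birgé and Massart (2001). With an independent white noise $W'$, put
$$Y'=Y+(\epsilon/n)^{1/2}W',\qquad Y''=Y-(\epsilon n)^{-1/2}W'.$$
These are independent observations of $f$ with noise variances $(1+\epsilon)/n$ and $\sigma^2=(1+1/\epsilon)/n$. Let $g_u$ be the linear estimator with coefficients $u$, computed from $Y'$. For the $u$ of (A.7),
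$$\mathrm E\|g_u-f\|_2^2\le(1+\epsilon)(1-2\epsilon)^{-2}R_2(K,f).$$

Index the candidates by the disjoint union of the sets $\mathcal U_L$. Put $x_u=\ln|\mathcal U_L|+2\ln L$ for $u\in\mathcal U_L$, so that $\sum_ue^{-x_u}\le1$. Let $\hat u$ minimize
$$\|g_u\|_2^2-2\int g_u\,dY''+2\sigma^2x_u/\epsilon$$
to within $1/n$.

Fix $u$. Given $Y'$, the noise part of $\int(g_v-g_u)\,dY''$ equals $\sigma\|g_v-g_u\|_2Z_v$, with $Z_v$ standard normal. The variable $\Xi=\sup_v\{(Z_v)_+^2-2x_v\}_+$ has mean at most $2$, and
$$2\sigma\|g_v-g_u\|_2Z_v\le\epsilon\|g_v-g_u\|_2^2+\sigma^2(2x_v+\Xi)/\epsilon .$$
Hence the criterion is almost surely bounded below, and
$$(1-2\epsilon)\|g_{\hat u}-f\|_2^2\le(1+2\epsilon)\|g_u-f\|_2^2+\sigma^2(2x_u+\Xi)/\epsilon+1/n .$$
Taking expectations gives (3.3) for $g_{\hat u}$. By Jensen's inequality it also holds for $\check f_n=\mathrm E(g_{\hat u}\mid Y)$. □

**Proof of Theorem 3.3.** For an $r$-dimensional subspace $V\subset\mathbb F_2^{4r}$, let $K_V=\sum_{j\in V}w_j$. This is $2^r$ times the indicator of a set of measure $2^{-r}$, so it is a kernel of the required kind. It reproduces $0$ and $f_V=\mu n^{-1/2}K_V$, where $\mu^2=r^22^{-r}\ln2$.

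Let $V$ and $V'$ be independent and uniformly distributed. Under $f=0$, the second moment of the likelihood ratio of the mixture over $V$ is $I=\mathrm E\exp(\mu^2|V\cap V'|)$.

Any $i$ given linearly independent vectors lie in $V'$ with probability at most $2^{-3ri}$. Hence $\mathrm P\{\dim(V\cap V')\ge i\}\le2^{-2ri}$. Also $2^i/i\le2^r/r$ for $1\le i\le r$, so $\mu^22^i\le ri\ln2$. Therefore
$$I\le2^{9/8}+\sum_{i\ge1}2^{-ri}<4 .$$

Let $\mathcal R$ be the maximal risk of $\hat T$. By the Cauchy–Schwarz inequality, the mean of $\hat T$ under the mixture is at most $(I\mathcal R)^{1/2}$. It is also at least $\mu2^rn^{-1/2}-\mathcal R^{1/2}$. Thus $\mathcal R\ge r^22^r\ln2/(9n)$, which is (3.4). □

**Proof of Theorem 4.1.** We first extend (3.1) beyond polynomials. Let $K_0\in L_2$ be real with $\|K_0\|_1\le3^{-d}M$. Put $K=K_0*V_J$ with $J=\lceil n^{a(a+1)}\rceil$. Then $K\in\mathcal K_M$, $\|K\|_2\le\|K_0\|_2$ and $\ln L(K)\le C(a)\ln n$.

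For $f\in H_n(a)$, Jackson's theorem gives $\|f-V_J*f\|_\infty\le C/n$. Hence $\|f-K*f\|_\infty\le3^d\|f-K_0*f\|_\infty+C/n$, and by (3.1),
$$\mathrm E_f\|\hat f_{n,\infty}-f\|_\infty^2\le C(M,a,d)\big\{\|f-K_0*f\|_\infty^2+(1+\|K_0\|_2^2)\ln n/n\big\}.\tag{A.8}$$

Now let $F$ be $S$-stable and write $r=r_n(F)$. On $C(\mathbb T^d)$, let $q_1$ be the Minkowski functional of $F+r\mathbb B$, and let $q_2(f)=(n/\ln n)^{1/2}\|f\|_2$. By (4.1),
$$|f(0)|\le Sr\{q_1(f)+q_2(f)\}.$$
The Hahn–Banach theorem gives linear functionals $\ell_1,\ell_2$ with $f(0)=\ell_1(f)+\ell_2(f)$ and $|\ell_i|\le Srq_i$. Thus $\ell_2(f)=K_0*f(0)$ for some $K_0$ with $\|K_0\|_2^2\le S^2r^2n/\ln n$.

On $\mathbb B$ we have $|\ell_1|\le S$, so $\|K_0\|_1\le S+1$. On $F$ we have $|\ell_1|\le Sr$, so translation invariance gives $\|f-K_0*f\|_\infty\le Sr$. Substitution in (A.8) proves (4.2).

For the converse, take $f\in F$ with $f(0)\ge r/2$ and $\|f\|_2^2\le\ln n/n$. Put $g=(\varrho/2)^{1/2}f\in F$. The second moment of the likelihood ratio of $g$ against $0$ is $\exp(n\|g\|_2^2)\le n^{\varrho/2}$, so $|\mathrm E_g\hat T|\le n^{-\varrho/4}r$. The absolute bias at $g$ is therefore at least $\{(\varrho/8)^{1/2}-n^{-\varrho/4}\}r$. This gives (4.3) for large $n$. □

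**Proof of Corollary 4.2.** Put $h=1_E/|E|$ and
$$K_0=\sum_{i=1}^q(-1)^{i-1}\binom qi h^{*i}.$$
Then $\|K_0\|_1\le2^q$ and $\|K_0\|_2\le2^q|E|^{-1/2}$. The function $f-K_0*f$ is the average of $\nabla_{t_1}\cdots\nabla_{t_q}f$ over $E^q$. Now apply (A.8). □

**Proof of Corollary 4.3.** The displayed inequality follows from $|\tilde T-\hat f_{n,\infty}(0)|\le n^{-1/2}\ln n$. Since projection onto an interval is a contraction,
$$|\tilde T-f(0)|\le|T^*-f(0)|+\big(|\hat f_{n,\infty}(0)-f(0)|-n^{-1/2}\ln n\big)_+ .$$
For $f\in A_\gamma$, use (A.6) with $K=V_J$ and $J=\lceil\gamma^{-1}\ln n\rceil$. The deterministic part of that bound is $O\{(\ln n\ln\ln n/n)^{1/2}\}$, uniformly on $A_\gamma$. For large $n$, the last term above is therefore at most $CM^{2m}\zeta n^{-1/2}$, and its second moment is $O(1/n)$. □
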